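# The Cost of the Least Bound in Safraless Synthesis under Imperfect Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Safraless procedure of Bozianu, Dima and Filiot for positive epistemic specifications raises a bound on co-Büchi visits until a safety game is won. It therefore finds the least such bound, and a strategy that attains it. We determine the worst-case cost of this task for a fixed LTL formula and a partially observed environment with $n$ states.

If the formula is not a recurrence property, computing the least bound takes time $2^{\Theta(n^2\log n)}$ and attaining it takes $2^{\Theta(n^2\log n)}$ memory states. Synthesis by determinization takes only $2^{O(n\log n)}$. The lower bounds use no complexity assumption and hold for every automaton for the formula. The memory bound persists when the least bound may be exceeded by a constant factor. For recurrence properties the cost of the least bound is $2^{\Theta(n^2)}$, except for conjunctions of a safety and a guarantee property, where a suitable automaton gives $2^{O(n)}$. Outside this last class, the safety game cannot be represented with one counter and one knowledge set per automaton state.

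## 1 Introduction

Reactive synthesis asks for a controller that meets a temporal specification against every behaviour of its environment. The classical solution determinizes a Büchi automaton and solves a parity game. *Safraless* procedures, introduced by Kupferman and Vardi [11], avoid determinization. In their bounded form [17, 6], they allow each run of a universal co-Büchi automaton at most $b$ visits to final states. This gives a safety game on vectors of counters, which can be solved with antichains for increasing values of $b$.

*Safraless synthesis with knowledge.* Van der Meyden and Vardi [14] studied synthesis for KLTL, the extension of LTL with a knowledge operator, in a partially observed environment. Bozianu, Dima and Filiot [3] extended the bounded approach to the positive fragment KLTL⁺. They also proposed a compact form of the safety game, with one counter and one knowledge set per automaton state.

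In this setting even a fixed formula gives a hard problem, whose natural parameter is the number $n$ of environment states. Determinization solves it in time $2^{O(n\log n)}$. The bounded approach has $O(n)$ counters with values up to $2^{O(n\log n)}$, hence up to $2^{O(n^2\log n)}$ positions. We ask whether antichains, knowledge sets or any other technique can remove the extra factor $n$ from the exponent.

*Earlier lower bounds.* Michel's argument gives an $n!$ lower bound for determinization (see [13]), which does not separate the two approaches. For prompt LTL, Tentrup, Weinert and Zimmermann [18] study trade-offs between the bound and the size of a strategy. The closest result we know is by Haar, Haddad, Melliti and Schwoon [7]: an active diagnoser with optimal delay can need factorial memory, whereas $2^{O(n)}$ states suffice for twice that delay. We know of no earlier lower bound beyond $2^{\Omega(n\log n)}$ for bounded synthesis from $n$-state models or automata, in time or in memory.

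*Contributions.* We classify all LTL formulas, which form the knowledge-free part of KLTL⁺ (Theorem 1).

| Fixed formula | Examples | Synthesis | Least bound: time and memory |
|---|---|---|---|
| safety ∧ guarantee | $\Box p$, $\Diamond p$ | $2^{O(n)}$ | $2^{O(n)}$, for a suitable automaton |
| other recurrence | $\Box\Diamond p$, $\Box(p\to\Diamond q)$ | $2^{O(n)}$ | $2^{\Theta(n^2)}$, for every automaton |
| not recurrence | $\Diamond\Box p$, $\Box\Diamond p\to\Diamond q$ | $2^{O(n\log n)}$ | $2^{\Theta(n^2\log n)}$, for every automaton |

The upper bounds follow from known constructions. Our contribution is the lower bounds, which use environments that hide the propositions of the formula. The time bounds hold for all deterministic algorithms. So in the last two rows, finding the least bound is provably harder than synthesis.

One might try to escape by overshooting, for instance by doubling $b$. In the last row this fails: for $1\le\rho\le\varepsilon n$, staying within a factor $\rho$ of the least bound can require $2^{\Omega(n^2\log n/\rho)}$ memory states and antichain elements (Theorem 2).

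We also give a counterexample to the proposition behind the compact game of [3], and show that this game cannot be repaired on the same positions. The 2ExpTime upper bound of [3] is not affected. Finally, we prove a $2^{\Theta(n^2)}$ time bound for the least delay in the epistemic specification $\Box(f\to\Diamond Kf)$ (Theorem 3).

*Organization of the paper.* Section 2 defines the problem. Section 3 introduces cost games and clocks, and Section 4 simulates counter programs in them. Section 5 proves the classification. Section 6 treats overshooting and antichains, and Section 7 the epistemic example. The proofs of Lemmas 2–4 are in the Appendix.

## 2 Realizability and Bounded Synthesis

**Environment model.** A model $M$ has a set $S$ of $n$ states, initial states $S_0$, a set $\Sigma$ of system actions, transitions $\Delta\subseteq S\times\Sigma\times S$, and a labelling $\tau$ of states by sets of propositions. Every state has a successor for every action. The environment resolves the nondeterminism, so we leave its actions implicit. Some propositions are visible, and the *observation* $o(s)$ is the visible part of $\tau(s)$. All initial states have the same observation.

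A *strategy* $\lambda$ maps finite sequences of observations to actions. Its *executions* are the sequences $s_0s_1\dots$ with $s_0\in S_0$ and $(s_i,\lambda(o(s_1)\dots o(s_i)),s_{i+1})\in\Delta$ for all $i$. The *trace* of an execution is its sequence of labels. Finite-memory strategies are Moore machines that read observations and output actions.

**Specifications.** The formula $K\psi$ holds at position $i$ of an execution if $\psi$ holds at position $i$ of every execution of $\lambda$ with the same observations up to $i$. In KLTL⁺, $K$ occurs only positively. A strategy *realizes* $\varphi$ if all its executions satisfy $\varphi$.

An LTL formula is a *safety* property if its language is closed, and a *guarantee* property if its language is open. It is a *recurrence* property if a deterministic Büchi automaton recognizes it.

**Bounds.** Fix an LTL formula $\varphi$ and a complete universal co-Büchi word automaton (UCW) $A$ for it, with states $Q$. Thus $w\models\varphi$ iff every run of $A$ on $w$ visits final states finitely often. Let $|w|_A$ be the supremum of the number of these visits over all runs.

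The *bound* of a strategy is the supremum of $|w|_A$ over its traces. A strategy of finite bound realizes $\varphi$. The *least bound* $b^*$ is the minimum over all strategies.

Constants may depend on $\varphi$ and $A$. Upper bounds on time omit a factor polynomial in the size of $M$. Logarithms are binary.

**Safety games and antichains.** The game $G(b)$ has positions $F:Q\times S\to\{-1,\dots,b\}$. The value $F(q,s)$ is the largest number of visits along a run and an execution that reach $(q,s)$, or $-1$ if there are none. The system loses when a value exceeds $b$. Its winning strategies are exactly those of bound at most $b$. The same holds for the version in [3] that indexes counters by pairs $(q,I)$ with $I\subseteq S$.

In both versions the winning region is downward closed, and is stored as the antichain of its maximal elements. If the game is won, rounding each position up to such an element gives a Moore machine of bound at most $b$ with one state per element [6]. *Lower bounds on memory are therefore lower bounds on antichains.*

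**Proposition 1.** *Realizability can be decided, and a realizing Moore machine built, in time $2^{O(n\log n)}$. If $\varphi$ is realizable then $b^*\le 2^{O(n\log n)}$. For recurrence properties, both estimates become $2^{O(n)}$.*

*Proof.* The product of $A$ and $M$ is a nondeterministic Büchi automaton with $O(n)$ states for the losing sequences of actions and observations. It has an equivalent deterministic parity automaton with $2^{O(n\log n)}$ states and $O(n)$ priorities [16]. Parity games are positionally determined, and are solvable in polynomial time when the number of priorities is at most the logarithm of the number of vertices [4]. We may pad the game to meet this condition.

For a recurrence property, take the product of $M$ with a deterministic Büchi automaton instead. It is a universal Büchi automaton, which has a deterministic Büchi equivalent with $2^{O(n)}$ states [15].

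Finally, a realizing machine with $m$ states has bound at most $|Q|nm$. Otherwise a triple of automaton, model and machine states repeats at a final state, and pumping gives a rejected trace. ∎

## 3 Cost Games and Clocks

**Cost games.** A *cost game* is a complete nondeterministic automaton over $\Sigma\times\{0,1,2\}$ whose states are *free* or *costly*. Initial states are free. In each *round* the system picks an action, and then the environment picks a visible value $z\in\{0,1,2\}$. The *cost* of a run on the resulting play is its number of visits to costly states. Thus a cost game is itself a UCW.

We build games as unions of components, which share a free sink `done` and a costly sink `fail`. A *monitor* is a deterministic component with free states that moves to `fail` when a given rule is broken.

A game is *linear* if `done` is entered only from costly states, and each successor of a costly state is costly or is `done`.

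**Clocks.** Let $k$ be a large integer. A clock is a component with its own *clock actions*, one of which is written $\#$. Its purpose is to make $\#$ recur with a long period $L$.

The *binary clock* has $L=2^k$. It consists of $k$ monitors holding one bit each, initially 1. Action $i$ requires bits $1,\dots,i-1$ to be 1 and bit $i$ to be 0, and flips these $i$ bits. Action $\#$ requires all bits to be 1, and flips them all. Other actions are ignored.

The *factorial clock* has $L=k!$. Like Michel's argument, it uses the co-Büchi condition to enforce acyclicity. Each clock action makes *claims* about an imaginary sequence $\xi_1,\dots,\xi_k$ of distinct numbers, and then permutes the positions.

- For $i<j$, action $(i,j)$ claims $\xi_{i+1}>\dots>\xi_j>\xi_i>\xi_{j+1}>\dots>\xi_k$. It swaps positions $i$ and $j$, and then reverses positions $i+1,\dots,k$.
- Action $\#$ claims $\xi_1>\dots>\xi_k$, and reverses all positions.

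For each sequence, exactly one action makes only true claims. It produces the next arrangement in cyclic lexicographic order.

The component has a free initial state and a costly state for each position. On a clock action with permutation $\pi$, a run at position $i$ may move to the free state of $\pi(i)$. If the action claims $\xi_i<\xi_j$, the run may also move to the costly state of $\pi(j)$. On other actions it moves to the free state of $i$.

**Lemma 1.** *Each clock has $O(k)$ states and $O(k^2)$ actions, and satisfies the following.*

*(a) There is a sequence of clock actions, with $\#$ exactly at the multiples of $L$, on which every run costs less than $k$.*

*(b) If a play has infinitely many clock actions and no run of infinite cost, then eventually $\#$ is exactly every $L$-th clock action.*

*Proof.* This is immediate for the binary clock. For the factorial clock, place a token on each position and let the permutations move the tokens. A run follows one token, and pays exactly when it jumps to a token claimed to be larger.

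For (a), number the tokens in decreasing order and always play the action whose claims are true. A run then jumps at most $k-1$ times.

For (b), consider the comparisons between tokens that are claimed infinitely often. They contain no cycle, since a run could follow a cycle forever. So the tokens can be numbered to make all of them true. Eventually only true claims are made, and from then on the actions enumerate the arrangements cyclically. ∎

We call the sequence in (a) *regular*. The factorial clock lets the system cheat finitely often, and both constructions below must allow for this.

**Days and years.** We group rounds into *days* of $D=O(k)$ rounds. The first round of a day carries a clock action, and each other round has its own set of actions. A monitor with $O(k)$ states enforces this order and requires the first action to be $\#$. A *year* starts at each $\#$, and its days are numbered from 0.

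## 4 Simulating Counter Programs

**Programs.** A *program* is a finite directed graph with counters $x_i$ ranging over $\{0,\dots,L-1\}$. Every vertex has an outgoing edge. Each edge carries one instruction:

- $\mathsf{inc}_i$ or $\mathsf{dec}_i$, enabled if the result stays in range;
- $\mathsf{zero}_i$, enabled if $x_i=0$;
- $\mathsf{skip}$, always enabled.

Some vertices are *universal* and have exactly two outgoing skip edges, numbered 0 and 1. A distinguished skip edge `start` is the only edge incident to its source.

A *computation* is a path of enabled edges that begins with `start`, with all counters zero. The program is *won* if the player who chooses at non-universal vertices can keep the computation going forever. It is *deterministic* if no reachable configuration has two enabled edges.

**Sketch of the construction.** One year simulates one instruction, and a counter value is stored as the day on which an event fires. Storing numbers as phases is familiar from hybrid automata [8], and recurring deadlines are used for PSpace-hardness in [9]. Here the co-Büchi bound supplies the deadline, so a component with a constant number of states holds $\log L$ bits. A deadline does not stop an event from firing early. We therefore store both $x_i$ and $L-1-x_i$, so that firing early never helps.

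**The game $C(P)$.** Let $P$ have $O(k)$ counters and edges, and choose a clock. Each counter $i$ has two *events*, $i$ and $\bar i$. A day consists of the clock round and one round per event. In the round of event $j$, the action names $j$, says whether $j$ *fires*, and names an edge of $P$. The answer $z=2$ to the action $\#$ is called an *abort*.

Monitors enforce three rules.

1. All event actions of a year name the same edge. This edge is `start` in the first year and in a year that begins with an abort. Otherwise it continues the edge of the previous year. If it leaves a universal vertex, its number is the value of $z$ in the first round of the year.
2. Each event fires exactly once per year.
3. In a `start` year, each unbarred event fires on day 0. In a $\mathsf{zero}_i$ year, $\bar i$ fires on the last day, meaning that the next clock action is $\#$.

Rule 1 needs $O(k)$ states. Rules 2 and 3 need a constant number per event.

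For an edge $e$, let $\delta_i(e)\in\{-1,0,1\}$ be its effect on $x_i$, and put $\delta_{\bar i}(e)=-\delta_i(e)$. The last component has a free initial state, the *launcher*, with a self-loop on every letter. Runs that start there are called *timers*.

When $j$ fires in a year with edge $e$, a timer may leave the launcher. It stays free until the round of $j$ that comes $\delta_j(e)+1$ days later, and is costly from then on. If $\delta_j(e)=-1$, it is costly at once. It *stops* when $j$ fires again or an abort occurs. On stopping, it moves to `done` if it was costly, and back to the launcher otherwise.

This takes three states per event. If the next firing comes $t$ days later and no abort intervenes, the timer pays

$$D\cdot\max\bigl(0,\ t-\delta_j(e)-1\bigr).\tag{1}$$

The game $C(P)$ has $O(k)$ states and $O(k^2)$ actions. With the binary clock it is linear. Put $\beta=D(L-1)$. Call a strategy *punctual* if, on all its plays, every run has finite cost and every timer costs at most $\beta$.

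**Lemma 2.** *In $C(P)$ the following hold.*

*(a) Some strategy keeps all costs at most $\beta+D$.*

*(b) If $P$ is won, some strategy keeps timers at cost at most $\beta$ and all other runs below $k$.*

*(c) If a punctual strategy exists, then $P$ is won. If moreover $P$ is deterministic and some edge first occurs at step $T$ of its computation, then every punctual Moore machine has at least $T$ states.*

Programs of this size can use all the space in their counters. Put $s(k)=k\lfloor\log L\rfloor$. This is $k^2$ for the binary clock and $\Theta(k^2\log k)$ for the factorial clock.

**Lemma 3.** *Fix an alternating Turing machine that halts on all branches and uses space $O(s(k))$ on inputs of length $k$. From such an input one can compute, in polynomial time, a program with $O(k)$ counters and edges that is won iff the machine accepts. If the machine is deterministic and accepts after $T$ steps, then the program is deterministic and some edge first occurs at step $T$ or later.*

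## 5 The Cost of the Least Bound

We now turn cost games into environment models for an arbitrary formula and automaton. Put $\varphi$ in *class 1* if its language is the intersection of a safety and a guarantee property. Put it in *class 2* if it is any other recurrence property, and in *class 3* otherwise.

**Encoding runs as traces.** Take finite words $w_0,u,w_1,v,w_2,u'$ over the alphabet of $A$. The *encoding* of a run $q_0q_1\dots$ is $w_0$ followed by one word for each $q_i$ with $i\ge1$. This word is $v$ if $q_i$ is costly, $u'$ if it is `done`, and $u$ otherwise. In addition, $w_1$ is inserted before the first $v$, and $w_2$ before the first $u'$. In class 2 we encode only runs of linear games. In class 3 we encode all runs, and take $w_1,w_2$ empty and $u'=u$.

**Lemma 4.** *Let $\varphi$ be in class 2 or 3, and let $A$ be any complete UCW for it. The words can be chosen, with $w_0$ nonempty and $u,v,u'$ of a common length $\ell\ge1$, so that the following hold for some constant $c\ge1$ and some function $g$.*

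*(a) If $w$ encodes a run of cost $t\le\infty$, then $t-1\le |w|_A\le c(t+1)$.*

*(b) If the run is free, then costly for $t\ge1$ steps, and then in `done`, then $|w|_A=g(t)$. For large $t$, the function $g$ is affine with positive slope.*

**The model $M_C$.** Given a cost game $C$, let each round last $\ell$ steps. A state of $M_C$ holds a state of $C$, the last value $z$, a step counter modulo $\ell$, and a buffer. Initially the buffer is $w_0$ and $z=0$.

In the first step of a round, the model reads the action, chooses $z$ and a transition of $C$, and appends the next part of the encoding to the buffer. In the other steps it ignores the action. Every step removes the first letter of the buffer. A state is labelled, invisibly, by the first letter of its buffer. Fresh visible propositions show $z$.

The buffer is never empty and has length at most $|w_0w_1w_2|+\ell$. So the number of states of $M_C$ is linear in that of $C$. Each strategy for $M_C$ induces one for $C$ with no more memory, and each strategy for $C$ arises in this way. The traces of the former are exactly the encodings of the runs on the plays of the latter.

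We say that *the least bound costs $2^{\Theta(E(n))}$* if three statements hold.

1. The value $b^*$, and a Moore machine that attains it when it is finite, can be computed in time $2^{O(E(n))}$.
2. For some $\varepsilon>0$, no deterministic algorithm computes $b^*$ in time $O(2^{\varepsilon E(n)})$. This holds even for realizable instances with three observations and $O(n^2)$ actions.
3. For all large $n$, there is a realizable instance with at most $n$ states in which every Moore machine of bound $b^*$ has $2^{\Omega(E(n))}$ states.

**Theorem 1.** *Let $\varphi$ be a fixed LTL formula.*

- *In class 1, there is a UCW for $\varphi$ for which $b^*$ and a machine attaining it can be computed in time $2^{O(n)}$.*
- *In class 2, the least bound costs $2^{\Theta(n^2)}$ for every complete UCW for $\varphi$.*
- *In class 3, the least bound costs $2^{\Theta(n^2\log n)}$ for every complete UCW for $\varphi$.*

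*Proof.* Class 1 is treated in Appendix C. For the other upper bounds, solve $G(0),G(1),\dots$ up to the estimate of Proposition 1. The game $G(b)$ has $(b+2)^{|Q|n}$ positions.

For the lower bounds, use the binary clock in class 2 and the factorial clock in class 3. The model $M_{C(P)}$ has $n=\Theta(k)$ states, so $E(n)=\Theta(s(k))$. It is realizable by Lemmas 2(a) and 4(a). We claim that for large $k$,

$$P\text{ is won}\iff b^*\le g(\beta).\tag{2}$$

Since $\beta\ge 2^k-1$, Lemma 4 gives $g(\beta)\ge ck$, and also $g(t)\le g(\beta)\iff t\le\beta$. If $P$ is won, the strategy of Lemma 2(b) therefore has bound at most $g(\beta)$. Conversely, any strategy of bound at most $g(\beta)$ induces a punctual strategy, and Lemma 2(c) applies.

*Time.* We use the hierarchy method, as in [1]. By the time hierarchy theorem, some language $X$ lies in $\mathrm{DTIME}(4^{s(k)})$ but not in $\mathrm{DTIME}(2^{s(k)})$. Since $\mathrm{DTIME}(2^{O(s)})=\mathrm{ASPACE}(s)$ [5], an alternating machine decides $X$ in space $O(s(k))$. A step counter makes it halt on all branches.

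By Lemma 3 and (2), membership of a word of length $k$ in $X$ reduces in polynomial time to comparing $b^*$ with $g(\beta)$ in a model with $O(k)$ states. The number $g(\beta)$ is easy to compute, since $g$ is a fixed, eventually affine function. For small enough $\varepsilon$, an algorithm with running time $O(2^{\varepsilon E(n)})$ would put $X$ in $\mathrm{DTIME}(2^{s(k)})$.

*Memory.* Apply Lemma 3 to a deterministic machine that counts to $2^{s(k)}$ and accepts. By (2), every machine of bound $b^*$ induces a punctual one. By Lemma 2(c), it has at least $2^{s(k)}$ states. ∎

## 6 Antichains above the Least Bound

The games $C(P)$ become easy when the bound is slightly relaxed. For recurrence properties and a suitable automaton, a factor of two always helps, by the argument familiar from [10, 7]. Let $A$ count consecutive non-accepting states of a deterministic Büchi automaton. Cut time into blocks of length $b^*+1$ and require an accepting state in each block. This needs one counter and one knowledge set, and gives bound $2b^*$ with $2^{O(n)}$ states.

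We show that nothing similar is possible in class 3.

**The cup game.** Use the factorial clock. Fix an integer $r$ with $2\le r\le k/4$, and put $h=\lfloor k/r\rfloor$. There are $k$ cups. A day consists of the clock round and one round per cup.

In the round of cup $j$, the system declares it open or shut. The cup *receives a unit* if it is open and $z=1$. A monitor requires it to be open whenever fewer than $h$ units have been received that day.

With each $\#$, the system also names a cup and sets a *reset* flag. A monitor requires the flag to be on at exactly every $r$-th occurrence of $\#$, starting with the first.

At each reset, a launcher with a self-loop sends a run into every cup. A run in a cup visits a costly state exactly when that cup receives a unit. At a $\#$ without reset, a run in the named cup moves to any cup, and the runs in the other cups move to `done`. At a reset, all runs already in cups move to `done`. The game has $O(k)$ states.

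The system can keep all costs at most $2L$. It plays the regular clock sequence, accepts at most $h$ units per day, and names the cup that received least in the past year. That cup received at most $hL/k\le L/r$ units. A run lives through at most $r-1$ such years, and pays at most $L$ in its last year.

With little memory, the system cannot find a light cup. The next lemma adapts the labelling of states by extreme counts used by Ajtai et al. [2] and Wang [19] for deterministic approximate counting.

**Lemma 5.** *Let a deterministic automaton with $m$ states read subsets of $\{1,\dots,k\}$ of size at most $h$. Suppose $mL<(L/2k)^{h+1}$. Then there is a state $q$ such that, for every $j$, some word of length $L$ leads to $q$ and contains $j$ in more than $L/2$ of its letters.*

*Proof.* Put $R=L/2$. Let $q$ be reachable by a word of length $t$. Define $\mu_t(q)\in\mathbb N^k$ by letting $\mu_t(q)_j$ be the least number of letters that omit $j$, among all words of length $t$ leading to $q$.

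Call $p\in\{0,\dots,R-1\}^k$ *alive at time $t$* if $\mu_t(q)\le p$ for some $q$. At time 0, all $R^k$ points are alive.

Suppose $\mu_t(q)\le p$, and let $J$ be the set of coordinates where equality holds. If $|J|\le h$, then $J$ is a letter, which leads from $q$ to some $q'$. It adds omissions only outside $J$, so $\mu_{t+1}(q')\le p$.

A point can therefore die only if it agrees with some $\mu_t(q)$ in at least $h+1$ coordinates. At most $mk^{h+1}R^{k-h-1}$ points die in each step. By the hypothesis, fewer than $R^k$ die in $L$ steps. Hence some $\mu_L(q)$ has all coordinates below $R$. ∎

**Theorem 2.** *Let $\varphi$ be an LTL formula that is not a recurrence property, and let $A$ be any complete UCW for it. There is $\varepsilon>0$ such that the following holds for all large $n$ and all $1\le\rho\le\varepsilon n$. Some model with at most $n$ states has finite $b^*$, and every Moore machine of bound at most $\rho b^*$ in it has at least $2^{\varepsilon n^2\log n/\rho}$ states. For $b^*\le b\le\rho b^*$, the antichain of $G(b)$ is at least as large.*

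*Proof.* Take $c$ from Lemma 4 and $r=\lceil 6c\rho\rceil$. Let $C$ be the cup game, with $k=\Theta(n)$ chosen so that $M_C$ has at most $n$ states. For small $\varepsilon$ we have $r\le k/4$. By Lemma 4(a), $b^*\le 3cL$, so $\rho b^*\le rL/2$.

Consider a machine with $m$ states and bound at most $\rho b^*$, and the machine it induces in $C$. Every run on its plays costs at most $rL/2+1$. By Lemma 1(b), each play has infinitely many years, and all but finitely many have $L$ days.

There is a history after which, in *every* continuation, all new years have $L$ days. Otherwise we could keep extending a play by a year of another length. Continue such a history until just before a reset.

From then on, the environment presents one set $J$ with $|J|\le h$ each day. It plays $z=1$ exactly in the rounds of the cups in $J$. These cups must be open, so each receives a unit. Started at the beginning of any year, the machine is thus an automaton as in Lemma 5. Its state after $L$ days determines the cup that it names.

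Suppose $mL<(L/2k)^{h+1}$. By Lemma 5, the environment can then play each year so that the cup named at its end has received at least $L/2+1$ units. After $r$ years, the run that follows the named cups costs at least $rL/2+r$, a contradiction.

Since $L/2k\ge\sqrt L$ for $k\ge5$, we obtain
$$m\ \ge\ L^{(h+1)/2-1}\ \ge\ L^{k/(4r)}\ =\ 2^{\Omega(n^2\log n/\rho)}.$$
The statement on antichains follows from Section 2. ∎

The cost games are themselves UCWs with $O(k)$ states. So the class 3 lower bounds of Theorems 1 and 2 also hold for bounded synthesis with perfect information [17, 6], when the input is an $n$-state UCW.

**One knowledge set per automaton state.** Section 6 of [3] restricts the safety game to pairs $(F,\overline K)$ with $F:Q\to\{-1,\dots,b+1\}$ and $\overline K:Q\to2^S$. This rests on Proposition 3 of that paper, by which the observations and the automaton state determine the knowledge set.

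That proposition is false. Take the deterministic automaton for $\Diamond\Box p$ that enters $q_0$ on $p$ and $q_1$ on $\neg p$. Take a model with no visible propositions and two initial states, only one of which satisfies $p$. Let them move to distinct sinks $t$ and $t'$, both satisfying $p$. After one step, the construction of [3] has split the two executions between $q_0$ and $q_1$. After two steps, both $(q_0,\{t\})$ and $(q_0,\{t'\})$ are present.

No other rule for updating the pairs can restore the equivalence.

**Corollary 1.** *Let $\varphi$ be in class 2 or 3, with any complete UCW. For some model and bound $b$, there is no safety game on the pairs $(F,\overline K)$, with moves determined by actions and observations, whose winning strategies are exactly those of bound at most $b$.*

*Proof.* For $b=b^*$, a positional winning strategy would be a Moore machine with at most $((b^*+3)2^n)^{|Q|}$ states. By Proposition 1, this is $2^{O(n\log n)}$, which contradicts Theorem 1. ∎

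## 7 Case Study: Fault Diagnosis

The KLTL⁺ formula $\Box(f\to\Diamond Kf)$ asks that a fault eventually be known. The *delay* of a strategy is the supremum of the lengths of intervals that start with $f$ and on which $Kf$ fails throughout.

The procedure of [3] replaces $Kf$ by an announcement $a$ of the system, and checks $\Box(f\to\Diamond a)\wedge\Box(a\to f)$. Its usual automaton counts the steps spent waiting for $a$. The second conjunct allows the announcement exactly when $Kf$ holds, so the least bound is the least delay.

**Theorem 3.** *The least delay for $\Box(f\to\Diamond Kf)$ can be computed in time $2^{O(n^2)}$. For some $\varepsilon>0$, no deterministic algorithm computes it in time $O(2^{\varepsilon n^2})$, even on realizable instances of size polynomial in $n$.*

*Proof.* The translated formula is a recurrence property. The upper bound follows as in Theorem 1, with the automaton reading $a$ from the action.

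For the lower bound, take $C(P)$ with the binary clock. Let the model have states $(q,z)$ and simulate one round per step. The invisible proposition $f$ holds when $q$ is costly or is `done`. The system sees $z$, and an alarm that holds exactly in `done`.

Until the alarm, the system cannot exclude the execution that stays in the launcher. So $Kf$ holds exactly in `done`. Since the game is linear, the delay along an execution equals the cost of its run. By Lemma 2, the instance is realizable, and its least delay is at most $\beta$ iff $P$ is won. The hierarchy argument of Theorem 1 completes the proof. ∎

## 8 Conclusion

For every LTL formula outside class 1, the $O(n)$ counters of the bounded safety game can be made to hold $\Omega(n\log b^*)$ bits of a computation. No data structure can therefore make the search for the least bound as fast as determinization in the worst case. For non-recurrence properties, strategies and antichains stay large even when the bound is overshot by a constant factor. Our instances have large least bounds, so these results are consistent with the experiments of [3], where small bounds sufficed.

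We leave two questions open. Is the dependence on $\rho$ in Theorem 2 optimal, and in particular, does a factor polynomial in $n$ always allow $2^{O(n\log n)}$ memory states? And does the classification extend to all KLTL⁺ formulas?

## Appendix

### A Correctness of the Simulation (Proof of Lemma 2)

**(a)** Play the regular clock sequence and any edges allowed by Rule 1. Fire unbarred events on day 0 and barred events on day $L-1$. All rules hold, and consecutive firings are $L$ days apart. By (1), timers cost at most $DL=\beta+D$. Aborts only shorten them. Other runs cost less than $k$.

**(b)** Play the regular clock sequence and a winning strategy for $P$, restarting it after each abort. Suppose the counters have values $x_i$ before the edge $e$ of a year. Fire $i$ on day $x_i$ and $\bar i$ on day $L-1-x_i$. All rules hold.

Without an abort, event $j$ fires again after $L+\delta_j(e)$ days, so its timer costs $\beta$ by (1). An abort stops the timer earlier. Other runs cost less than $k$ by Lemma 1(a).

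**(c)** Fix a punctual strategy. Let the environment abort exactly when the year just ended did not have $L$ days. If $P$ is not won, the player at universal vertices has a strategy that makes every computation get stuck, since finite safety games are determined. In that case the environment follows this strategy, as long as the edges named since the latest abort form a computation. In all other situations it plays $z=0$.

No run on the resulting play has infinite cost. So all rules hold, and by Lemma 1(b) there are infinitely many years and finitely many aborts. Number the years from the last abort, or from the beginning if there is none. All these years have $L$ days.

Let $e_y$ be the edge of year $y$, so that $e_0$ is `start`. Let $d_j(y)$ be the day on which $j$ fires in year $y$. Punctuality and (1) give
$$d_j(y+1)\le d_j(y)+\delta_j(e_y).$$
Put $x_i(y)=\sum_{y'<y}\delta_i(e_{y'})$. Since $d_i(0)=0$ and $d_{\bar i}(0)\le L-1$, induction yields
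$$0\le d_i(y)\le x_i(y),\qquad 0\le d_{\bar i}(y)\le L-1-x_i(y).$$
Hence all counters stay in range. If $e_y$ carries $\mathsf{zero}_i$, then $d_{\bar i}(y)=L-1$ by Rule 3, and so $x_i(y)=0$.

Thus $e_0e_1\dots$ is an infinite computation that respects the choices of the environment. It follows that $P$ is won.

Now let $P$ be deterministic and let the strategy be a Moore machine with $m$ states. After the last abort, the machine reads only $z=0$. Every action that it outputs from then on therefore appears within the first $m$ rounds. The sequence $e_0e_1\dots$ is the unique computation of $P$, so some edge is first named in the $T$-th year. Hence $m\ge T$. ∎

### B From Turing Machines to Programs (Proof of Lemma 3)

We may assume one tape and binary branching. Write the tape symbols as the nonzero digits in some base $\gamma$, and put $\eta=\lfloor\log_\gamma L\rfloor$. Cut the tape into $O(k)$ blocks of $\eta$ cells.

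Each block is stored in two counters used as stacks. One holds the cells of the block to the left of the head, and the other holds its remaining cells. In both, the least significant digit is nearest to the head. Each value is below $\gamma^\eta\le L$, and a stack is empty iff its counter is zero.

Pushing multiplies by $\gamma$ and adds a digit. Popping divides by $\gamma$ and keeps the remainder in the control state. With a scratch counter, both are deterministic loops of constant size. No intermediate value exceeds the larger of the old and new values.

A machine step takes a constant number of pushes, pops and zero tests on the current block and its neighbours. The zero tests detect when the head changes block. Give each block its own copy of this routine, and use universal vertices for universal branching. This takes $O(k)$ edges.

To initialize the tape, put $\eta$ in a counter by $O(\log\eta)$ doublings and increments. Fill each block with blanks by a loop of constant size. Then write the input and return the head, using $O(k)$ explicit steps.

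Acceptance leads to a vertex with a skip loop. Rejection leads to a vertex whose only edge is a loop that decrements a counter which is always zero. So the program is won iff the machine accepts. For a deterministic machine the program is deterministic, and the skip loop first occurs after all $T$ machine steps. ∎

### C The Three Classes

Take a deterministic parity automaton $B$ for $\varphi$ with all states reachable. A *loop* is the set of states visited by a closed walk. Call a state *dead* if it accepts no word. Call it *settled* if it is not dead and is reachable from an accepting loop, and *pending* otherwise. Successors of settled states are settled or dead, and successors of dead states are dead.

Suppose some rejecting loop consists of settled states. Then there are words, with $u,v,u'$ nonempty, such that for all $i,t\ge0$,

$$w_0u^\omega\models\varphi,\qquad w_0u^iw_1v^\omega\not\models\varphi,\qquad w_0u^iw_1v^tw_2u'^{\,\omega}\models\varphi.\tag{3}$$

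In this case $\varphi$ is not in class 1. Indeed, for large $i$ the middle word belongs to any given open set containing the language, and it also belongs to the closure of the language.

If there is no such loop, a word satisfies $\varphi$ iff its run reaches a settled state and avoids dead states. Then $\varphi$ is in class 1.

**Class 1.** Let $A$ be $B$ with the pending and dead states final. A strategy has bound at most $b$ iff no execution reaches a dead state and none is pending after $b$ steps. In the game on knowledge sets $I\subseteq Q\times S$, first compute the region where dead states can be avoided. Inside it, compute the attractor of the sets with no pending state. The attractor rank of the initial set is $b^*$, and a positional strategy attains it. This takes time $2^{O(n)}$, and proves the first item of Theorem 1.

**Class 2.** By the above, there are words satisfying (3).

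**Class 3.** By Landweber's theorem [12], $\varphi$ is a recurrence property iff no accepting loop of $B$ is contained in a rejecting loop. Take such a pair of loops and a state on the smaller one. Let $w_0$ lead to this state, and let $u$ and $v$ traverse the accepting and the rejecting loop from it. Then

$$\text{a product in } w_0\{u,v\}^\omega \text{ satisfies }\varphi\iff\text{it has finitely many factors } v.\tag{4}$$

In particular, (3) holds with $w_1,w_2$ empty and $u'=u$.

### D Correctness of the Encoding (Proof of Lemma 4)

Start with the words of Appendix C. Properties (3) and (4) survive replacing $u,v,u'$ by powers and appending copies of $u$ to $w_0$. In class 3 we keep $u'=u$ throughout.

For a finite word $w$, let $[w]$ record two facts for each pair of states of $A$: whether $w$ labels a path between them, and whether some such path enters a final state. The map $w\mapsto[w]$ is a morphism into a finite monoid.

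In class 2, replace $v$ by a power with $[vv]=[v]$. In class 3, first replace $u$ by a power with $[uu]=[u]$. Then replace $v$ by a power of $uvu$ with idempotent image, which preserves (4). This gives $[uv]=[vv]=[v]$. These identities survive taking further powers.

**Lower estimate in (a).** In class 2, the word $w_0u^iw_1v^\omega$ has a run with infinitely many final states. Some state $q$ occurs after infinitely many copies of $v$, with a final state between two of these occurrences. By idempotence, $q$ is reachable by $w_0u^iw_1v$, and $v$ labels a cycle at $q$ through a final state. So $t$ copies of $v$ give a path with at least $t-1$ visits. It extends to an infinite run because $A$ is complete.

In class 3, apply the same argument to $w_0v^\omega$, and use $[u^jv]=[v]$.

**Upper estimate in (a).** Let $t$ be finite. The encoding consists of $w_0,w_1,w_2$, of $t$ copies of $v$, and of at most $t+2$ blocks that repeat $u$ or $u'$. Prolonging such a block forever gives a word that satisfies $\varphi$, by (3) or (4). So within a block, no run is in the same final state twice at the same offset of the repeated word. Each block therefore contributes a bounded number of visits, and the total is at most $c(t+1)$.

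Both arguments remain valid after the replacements made below.

**(b)** Let $\alpha_i(q)$ be the largest number of visits on a path from an initial state to $q$ labelled $w_0u^i$, or $-\infty$ if there is none. The finite entries are bounded, by the argument just given, and $\alpha_i$ determines $\alpha_{i+1}$. So the sequence $(\alpha_i)$ is ultimately periodic. Append copies of $u$ to $w_0$ and replace $u$ by a power, so that $w_0$ is nonempty and the sequence is constant. Then
$$g(t)=\bigl|w_0u^iw_1v^tw_2u'^{\,\omega}\bigr|_A$$
does not depend on $i$, and it is finite by (a).

Consider a finite automaton that guesses a path of $A$ on some word $w_0w_1v^t$. It emits one symbol for each copy of $v$ and another for each visit to a final state. At the end it emits the second symbol as many times as the largest number of further visits on $w_2u'^{\,\omega}$ from its current state. By Parikh's theorem, the pairs of symbol counts form a semilinear set. The value $g(t)$ is the largest second coordinate paired with $t$.

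Thus $g$ is definable in Presburger arithmetic, and so it is eventually affine on each residue class modulo some $p$. Replacing $v$ by $v^p$ makes $g$ eventually affine, and its slope is positive by (a). Finally, take powers of $u,v,u'$ to equalize their lengths. This preserves all the properties above. ∎
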